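# Dreaming neural networks: the critical sleep time for forgetting all spurious memories at small extensive load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dreaming network of Fachechi, Agliari and Barra deforms Hebb's couplings by a sleep extent $t$, in order to erase spurious states while keeping the stored patterns. We prove that, at small extensive load and suitable noise, sleep erases every spurious metastable state, and we determine how much sleep this takes.

Let $N$ neurons store $P=\lfloor\alpha N\rfloor$ random unbiased patterns and follow Glauber dynamics at temperature $T=1-\theta\sqrt\alpha$. Suppose that $t>t_c\approx1.346$, that $\theta$ lies in an explicit interval, and that $\alpha$ is a sufficiently small positive constant. With high probability the generator then has exactly $2P+1$ exponentially small eigenvalues, followed by a gap independent of $N$. They correspond to the patterns, their negatives, and one paramagnetic state. From every initial configuration the network reaches a mixture of these states in polynomial time.

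The threshold $t_c$ is sharp as $\alpha\to0$. With less sleep, at every positive temperature either retrieval fails or an exponentially long-lived spin-glass state is present. We construct this glassy state at every load and every finite $t$, at all positive temperatures below the predicted ergodicity line.

## 1 Introduction: what has to be forgotten

A Hopfield network [1] stores $P$ patterns in the couplings of $N$ binary neurons and retrieves them as long-lived states of a noisy dynamics. The same couplings create long-lived states that were never stored. Amit, Gutfreund and Sompolinsky (AGS) [2,3] distinguished two kinds:

- *Mixture states*, which overlap with several patterns at once.
- *Spin-glass states*, which are frozen but overlap with no pattern.

When $P$ is fixed, noise is a cure, since no mixture is stable for $0.46\lesssim T<1$. At extensive load $P=\alpha N$ the cure fails. In the AGS phase diagram the glass appears at $T=1+\sqrt\alpha$, while for small $\alpha$ retrieval appears only at $T\approx1-1.95\sqrt\alpha$.

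Crick and Mitchison [4] proposed that dreams remove such parasitic states, and Hopfield, Feinstein and Palmer [5] gave a corresponding unlearning rule. Building on Dotsenko, Yarunin and Dorotheyev [6], Fachechi, Agliari and Barra [7] introduced couplings that move from Hebb's matrix to the projector of [8] as a sleep extent $t$ grows. Their replica calculation shows a growing retrieval region. Agliari, Alemanno, Barra and Fachechi [9] then located the ergodicity line within replica symmetry, and found that sleep pushes the glassy region back. Stojnic [10] has recently obtained further capacity estimates.

These calculations examine states of a prescribed form. To show that the network has forgotten its spurious memories, one must exclude *all* other long-lived states, including those of exponentially small Gibbs weight.

The rigorous literature on Hebb's rule provides energy barriers [11], retrieval phases [12,13], mixed memories [14] and, very recently, the free energy at all loads and temperatures [15]. Slow relaxation modes have been studied for finitely many patterns [16,17] and for Ising models of approximately low rank [18]. We know of no earlier complete list of the metastable states of a pairwise network retrieving extensively many random patterns.

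We give such a list for the dreaming network at small load, in a range of temperatures just below $1$ (Theorem 1). This range is nonempty exactly when $t$ exceeds an explicit constant $t_c$. We also prove that a spurious glassy state exists below the ergodicity line of [9], at every load and finite $t$ (Theorem 2). Hence, at small load, no choice of positive temperature compensates for sleeping less than $t_c$ (Corollary 1).

The proofs use the field decomposition of Bauerschmidt and Bodineau [19], IMS localization [20], a two-scale Poincaré argument as in [21], and the entropy argument for locally stationary distributions of [22]. The main new step treats the region away from the memories. There a Hardy inequality forces a slowly moving distribution to satisfy, pointwise, a family of stationarity equations. We solve these equations completely and exhibit an unstable vector field at every unwanted solution.

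## 2 *Remembering & Forgetting*: Focusing on Neurons

### 2.1 Model's definition and metastable states

Let $\Xi$ be an $N\times P$ matrix of independent uniform signs, with $P=\lfloor\alpha N\rfloor$. Its columns $\xi^\mu$ are the patterns, and its rows are denoted by $\xi_i$. Put $C=\Xi^{\mathsf T}\Xi/N$. The Mattis overlaps of $\sigma\in\{\pm1\}^N$ form the vector $m=\Xi^{\mathsf T}\sigma/N$. The overlap of two configurations is $q=\sigma\cdot\sigma'/N$.

**Definition 1** ([7]). For $t\in[0,\infty]$ put $s=1/(1+t)$. The dreaming network at temperature $T>0$ has Gibbs measure

$$\pi(\sigma)\propto\exp\Big(\frac N{2T}\,m\cdot Km\Big),\qquad K=\frac{1+t}{I+tC}=\big(s+(1-s)C\big)^{-1}.$$

When $t=\infty$ we assume $\alpha<1$.

"With high probability" (w.h.p.) refers to the patterns, as $N\to\infty$ with all other parameters fixed. The norms of $C$, $K$ and $K^{-1}$ are bounded w.h.p. The letters $c,M$ denote positive constants independent of $N$, which may change from line to line.

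In Glauber dynamics each neuron is resampled at rate one from its conditional law. The Dirichlet form is

$$\mathcal E(f)=\sum_i\pi\big[\operatorname{Var}(f\mid\sigma_j,\ j\ne i)\big].$$

Its eigenvalues in $L^2(\pi)$ are $0=\gamma_1\le\gamma_2\le\cdots$.

**Definition 2.** For a probability measure $\rho$ on $\{\pm1\}^N$ let $\mathcal I(\rho)=\mathcal E(\sqrt{\rho/\pi})$. A sequence of such measures, possibly depending on the patterns, is *metastable* if $\mathcal I(\rho)\to0$ in probability. It is *exponentially metastable* if $\mathcal I(\rho)\le e^{-cN}$ w.h.p.

**Remark 1.** The functional $\mathcal I$ is the Donsker–Varadhan rate function. Its minimum over measures supported in a set is the quasi-stationary escape rate from that set. The definition therefore covers every trap with vanishing escape rate, whatever its Gibbs weight. Conversely, by Cauchy–Schwarz, the law of the dynamics started from $\rho$ moves by at most $\tau\sqrt{2N\mathcal I(\rho)}$ in total variation during time $\tau$.

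### 2.2 The critical sleep extent

For $k=0,1,2,\dots$ and $0<G<1/s$ define

$$\Theta_k(G)=(1-s^2)G+\frac{3k-2}{2G}+\frac{3ks^2G}{2(1-s^2G^2)}.\tag{2.1}$$

A state condensed on $k$ patterns at temperature $1-\theta\sqrt\alpha$ will correspond to a solution of $\Theta_k(G)=\theta$. The function $\Theta_0$ increases strictly from $-\infty$. For $k\ge1$, $\Theta_k$ is strictly convex and tends to $+\infty$ at both ends. The retrieval and glass thresholds are

$$\theta_R(t)=\min\Theta_1,\qquad\theta_G(t)=\sup\Theta_0=1+t-\frac2{1+t}.$$

At $t=0$ these are the AGS values $\theta_R\approx1.95$ and $\theta_G=-1$. At $t=\infty$ they are $\sqrt2$ and $\infty$. Substituting $u=sG$ in the inequality $\Theta_1(G)<\theta_G$ shows that $\theta_R<\theta_G$ if and only if $t>t_c$, where

$$(1+t_c)^2=\min_{0<u<1}\Big[\frac3{2u(1-u)^2(1+u)}-\frac{1-u}u\Big],\qquad t_c\approx1.346.\tag{2.2}$$

For $\theta>\theta_R$, let $G_*$ be the smaller root of $\Theta_1=\theta$ and put $y_*=\sqrt{3/(2G_*)}$. Write $e_\mu$ for the coordinate vectors of $\mathbb R^P$.

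### 2.3 Enough sleep *or* too little: a separate analysis

**Theorem 1 (Forgetting).** *Let $t\in(t_c,\infty]$, $\theta_R<\theta<\theta_G$ and $\varepsilon>0$. There are $\alpha_0,c_0>0$ with the following property. Fix $0<\alpha<\alpha_0$ and $T=1-\theta\sqrt\alpha$. Then w.h.p. there are $2P+1$ probability measures $\rho_0$ and $\rho_{\pm\mu}$, $1\le\mu\le P$, such that:*

1. *Each has $\mathcal I\le e^{-cN}$. With probability at least $1-e^{-cN}$,*
$$\|\alpha^{-1/4}m\mp y_*e_\mu\|_\infty\le\varepsilon\ \text{ under }\rho_{\pm\mu},\qquad\|\alpha^{-1/4}m\|_\infty\le\varepsilon\ \text{ under }\rho_0.$$
*The state $\rho_0$ is paramagnetic: $\rho_0^{\otimes2}(q^2)\le M/N$.*

2. *The eigenvalues satisfy $\gamma_{2P+1}\le e^{-cN}$ and $\gamma_{2P+2}\ge c_0\sqrt\alpha$.*

3. *Every probability measure $\rho$ is within total variation distance $M\sqrt{\mathcal I(\rho)}+e^{-cN}$ of a convex combination of these $2P+1$ measures.*

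4. *For every initial configuration and every $\tau\ge1$, the law of the dynamics at time $\tau$ is within $MN^{1/2}\tau^{-1/6}+e^{-cN}$ of such a combination.*

For the converse, the ergodicity line of [9, Section 3.2] is given, for $t<\infty$, by

$$\frac{1+t}{T_G(\alpha,t)}=\frac{\Delta_G^2}{1+\sqrt\alpha}+t\Delta_G,\qquad\Delta_G=1+t(\alpha+\sqrt\alpha).\tag{2.3}$$

**Theorem 2 (Spurious glass).** *Let $\alpha>0$, $0\le t<\infty$ and $0<T<T_G(\alpha,t)$. There is an exponentially metastable state $\rho_0$ such that $\rho_0(\|m\|_\infty)\to0$ in probability, whereas*

$$\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big(\rho_0^{\otimes2}(q^2)\le\epsilon\big)=0.$$

**Proposition 1 (No retrieval).** *Let $t\in[0,\infty]$, $\theta_1<\theta_R$ and $\varepsilon>0$. There is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$ and $T\ge1-\theta_1\sqrt\alpha$, w.h.p. the following holds. If $\rho(m_\mu\ge\varepsilon\alpha^{1/4})\ge3/4$ for some $\mu$, then $\mathcal I(\rho)\ge c$.*

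**Corollary 1 (Sharpness of $t_c$).** *Let $0\le t<t_c$ and $\varepsilon>0$, and let $\alpha$ be sufficiently small. At every $T>0$, either no metastable state retrieves a pattern with overlap $\varepsilon\alpha^{1/4}$, in the sense of Proposition 1, or the spurious state of Theorem 2 exists.*

*Proof.* Choose $\theta_1\in(\theta_G,\theta_R)$. Expanding (2.3) gives $T_G=1-\theta_G\sqrt\alpha+O(\alpha)$, which exceeds $1-\theta_1\sqrt\alpha$ for small $\alpha$. So Theorem 2 and Proposition 1 together cover all $T>0$. ∎

## 3 *Remembering & Forgetting*: Focusing on Fields

### 3.1 From neurons to fields and back

Give $(\sigma,z)\in\{\pm1\}^N\times\mathbb R^P$ the joint law proportional to

$$\exp\Big(\sigma\cdot\Xi z-\frac{NT}2\,z\cdot K^{-1}z\Big).$$

Its first marginal is $\pi$. Given $\sigma$, the field $z$ is Gaussian with mean $Km/T$ and covariance $K/(NT)$. Given $z$, the neurons have a product law $\pi_z$ with means $\tanh(\xi_i\cdot z)$. The law of $z$ is

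$$\nu(dz)\propto e^{-NTs|z|^2/2}\prod_iV(\xi_i\cdot z)\,dz,\qquad V(u)=e^{-bu^2/2}\cosh u,\quad b=T(1-s).\tag{3.1}$$

Let $\rho_\Omega$ be the law of $\sigma$ given $z\in\Omega$.

**Lemma 1.** *(a) If $g(z)=\pi_z(f)$, then*
$$\nu(\operatorname{Var}_{\pi_z}f)\le\mathcal E(f),\qquad\nu(|\nabla g|^2)\le N\|C\|\,\mathcal E(f).$$

*(b) W.h.p., every $\Omega$ of positive measure satisfies*
$$\mathcal I(\rho_\Omega)\le N\,\nu\big(\operatorname{dist}(z,\partial\Omega)\le MN^{-1/2}\big)\big/\nu(\Omega).$$

*Proof.* (a) Conditioning also on $z$ decreases each term of $\mathcal E(f)$, so the Efron–Stein inequality for $\pi_z$ gives the first bound. The second follows from $v\cdot\nabla g=\operatorname{Cov}_{\pi_z}(f,\sigma\cdot\Xi v)$ and $\operatorname{Var}_{\pi_z}(\sigma\cdot\Xi v)\le|\Xi v|^2$.

(b) With $Z$ centered Gaussian of covariance $K/(NT)$,
$$\sqrt{\rho_\Omega/\pi}\,(\sigma)=\nu(\Omega)^{-1/2}\,\|\mathbf 1_\Omega(Km/T+Z)\|_{L^2(Z)}.$$
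One spin flip moves $Km/T$ by at most $MN^{-1/2}$. Apply the triangle inequality in $L^2(Z)$ and sum over the flips. ∎

The next fact holds throughout the phase diagram. It is proved in Appendix A, together with Theorem 2.

**Proposition 2.** *For all $\alpha,T,t$ as in Definition 1 there is an exponentially metastable state $\rho_0$, invariant under $\sigma\mapsto-\sigma$, such that for every $\epsilon>0$, w.h.p., $\rho_0(\|m\|_\infty>\epsilon)\le e^{-c_\epsilon N}$.*

### 3.2 The landscape at small load

Let $T=1-\theta\sqrt\alpha$, and rescale by $z=\alpha^{1/4}x$ and $C=I+\sqrt\alpha\,W$. Then $\nu(dx)\propto e^{-PU(x)}dx$, where

$$U(x)=\frac{x\cdot(TK^{-1}-C)x}{2\sqrt\alpha}+\frac1{\alpha N}\sum_i\varphi(\alpha^{1/4}\xi_i\cdot x),\qquad\varphi(u)=\frac{u^2}2-\log\cosh u.\tag{3.2}$$

We suppress the overall factor $\alpha N/P=1+O(1/N)$, which affects no estimate. Define the remainder $R$ by

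$$U(x)=\frac14|x|^4-\frac12\,x\cdot(\theta+sW)x-\frac16\sum_\mu x_\mu^4+R(x).\tag{3.3}$$

Formula (3.3) shows what sleep does. It divides the cross-talk matrix $W$ by $1+t$ and leaves unchanged the term $\sum x_\mu^4$, which favors pure patterns.

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Call a sample of patterns *$\eta$-regular* if:

- $P\ge1/\eta$ and $\|W\|\le2+\eta$;
- $|(W^j)_{\mu\mu'}-\delta_{\mu\mu'}\int w^j\,d\mathrm{sc}|\le\eta$ for all $\mu,\mu'$ and all integers $0\le j\le1/\eta$;
- $|R|$, $|\nabla R|$ and $\|\nabla^2R\|$ are at most $\eta$ on $\{|x|\le1/\eta\}$.

**Proposition 3.** *Fix $\eta>0$ and a bounded set of values of $\theta$. For all sufficiently small $\alpha$, w.h.p. the sample is $\eta$-regular for all these $\theta$.*

The proof is in Appendix B. Put $\mathcal E_\nu(g)=P^{-1}\nu(|\nabla_xg|^2)$, for $g$ bounded and Lipschitz. The main estimate, proved in Appendix C, is deterministic.

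**Proposition 4.** *Fix $t$ and $\varepsilon>0$. In each case below there are $L,M,c,\eta>0$, independent of $\alpha$, such that the conclusion holds for every $\eta$-regular sample with $P$ large enough.*

*(a) Let $\theta_R<\theta<\theta_G$. Then $\nu(g^2)\le M\mathcal E_\nu(g)$ on a subspace of codimension at most $2P+1$. Moreover, there are sets*
$$\Omega_{\pm\mu}\subset\{|x|\le L,\ \|x\mp y_*e_\mu\|_\infty\le\varepsilon/2\}$$
*of positive measure with $\nu(\operatorname{dist}(x,\partial\Omega_{\pm\mu})\le c)\le e^{-cP}\nu(\Omega_{\pm\mu})$.*

*(b) Let $\theta_1<\theta_R$. For all $\theta\in[-3,\theta_1]$ and all $g$,*
$$\nu\big(g^2;\ |x|>2L\text{ or }\|x\|_\infty>\varepsilon/2\big)\le\mathcal E_\nu(g)+\frac MP\,\nu(g^2).$$

### 3.3 Proof of the neural statements

For small $\alpha$ and $g=\pi_z(f)$, Lemma 1(a) gives

$$\pi(f^2)\le\mathcal E(f)+\nu(g^2),\qquad\mathcal E_\nu(g)\le2\alpha^{-1/2}\mathcal E(f).\tag{3.4}$$

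Differentiating (3.2) gives $\alpha^{-1/4}\pi_z(m)=TK^{-1}x-\sqrt\alpha\,\nabla U(x)$, which equals $x+O(\sqrt\alpha)$ for $|x|\le2L$. By Hoeffding's inequality, for small $\alpha$,

$$\pi_z\big(\|\alpha^{-1/4}m-x\|_\infty\ge\varepsilon/2\big)\le e^{-cN}\qquad(|x|\le2L).\tag{3.5}$$

**Proof of Theorem 1.** We may assume $\varepsilon<y_*/2$. Propositions 3 and 4(a), together with (3.4) and the min-max principle, give $\gamma_{2P+2}\ge c_0\sqrt\alpha$.

Take $\rho_0$ from Proposition 2, and let $\rho_{\pm\mu}$ be the law of $\sigma$ given $x\in\Omega_{\pm\mu}$. Lemma 1(b) and (3.5) give item 1, except for the bound on $q$.

The $2P+1$ measures are concentrated on disjoint sets, up to exponentially small errors. The unit vectors $f_a=\sqrt{\rho_a/\pi}$ therefore have exponentially small inner products. Their span $\mathcal F$ has dimension $2P+1$, and $\mathcal E(f)\le e^{-cN}\|f\|_2^2$ on $\mathcal F$. This completes item 2.

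By the gap, every unit vector of $\mathcal F$ is exponentially close to the span of the first $2P+1$ eigenfunctions. The two spaces have equal dimension, so their orthogonal projections are exponentially close. Hence every $f$ satisfies

$$\operatorname{dist}(f,\mathcal F)\le M\sqrt{\mathcal E(f)}+e^{-cN}\|f\|_2.\tag{3.6}$$

Apply this to $f=\sqrt{\rho/\pi}$, with projection $\bar f=\sum c_af_a$. Then $\|f^2-\bar f^2\|_1\le2\|f-\bar f\|_2$, while $\|\bar f^2-\sum c_a^2f_a^2\|_1\le e^{-cN}$. Normalizing the weights $c_a^2$ proves item 3.

Next apply (3.6) to $f=(v\cdot\sigma)f_0$ with $|v|=1$. The discrete product rule gives $\mathcal E(f)\le2N\mathcal E(f_0)+4$. By symmetry $f\perp f_0$, and the inner products of $f$ with the other $f_a$ are exponentially small. Thus $\rho_0((v\cdot\sigma)^2)\le M$. The matrix $\rho_0(\sigma\sigma^{\mathsf T})$ has trace $N$ and norm at most $M$, so $\rho_0^{\otimes2}(q^2)\le M/N$.

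Finally, let $\rho^\tau$ be the law at time $\tau$. Its relative entropy with respect to $\pi$ is at most $\log(1/\min\pi)\le MN$, and it decreases at rate at least $4\mathcal I(\rho^\tau)$. So some $\tau'\in[\tau,\tau+h]$ has $\mathcal I(\rho^{\tau'})\le MN/h$. The numbers of updates by times $\tau$ and $\tau'$ are Poisson with means $N\tau$ and $N\tau'$, whence $\|\rho^\tau-\rho^{\tau'}\|_{\rm TV}\le h\sqrt{N/\tau}$. Take $h=\tau^{1/3}$ and use item 3. ∎

**Proof of Proposition 1.** Let $f=\sqrt{\rho/\pi}$, $g=\pi_z(f)$ and $B=\{m_\mu\ge\varepsilon\alpha^{1/4}\}$.

Suppose $\theta\ge-3$. Under the joint law, $\|f-g\|_2^2\le\mathcal I(\rho)$. Proposition 4(b), (3.4) and (3.5) give $\|g\mathbf 1_B\|_2^2\le M\mathcal I(\rho)+o(1)$. Therefore $\rho(B)\le M\mathcal I(\rho)+o(1)$.

Suppose $\theta<-3$. Then $\nabla^2U\succeq\alpha^{-1/2}(TK^{-1}-C)\succeq\frac12$ for small $\alpha$. The Poincaré inequality for $\nu$ and (3.4) give $\gamma_2\ge c$. Therefore $\rho(B)\le\pi(B)+M\sqrt{\mathcal I(\rho)}$, and $\pi(B)\le1/2$ by symmetry.

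In both cases $\rho(B)\ge3/4$ forces $\mathcal I(\rho)\ge c$. ∎

## 4 Conclusions

At small extensive load, the dreaming rule does what it was designed to do. After a sleep longer than $t_c$ there are noise levels at which every pattern is kept for exponentially long times, and the only other metastable state is a paramagnet. After a shorter sleep, and in particular in the Hopfield model, there is no such noise level.

Theorem 1 has three limitations. The admissible load $\alpha_0$ is not explicit. The temperature is close to $1$, so the retrieval overlaps, although independent of $N$, are of order $\alpha^{1/4}$; we do not claim that sleep removes spurious states at low temperature. Finally, the weights in item 4, which describe the basins of attraction, are not computed.

## A The pattern-free state and the glassy phase

### A.1 Proof of Proposition 2

Let $\Omega_\delta=\{|z|\le L_0,\ \|z\|_4\le\delta\}$, and let $Z(\Omega)$ be the integral of the weight (3.1) over $\Omega$. We show that there are $L_0,\delta_1$ such that, for each $0<\delta\le\delta_1$, w.h.p.

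$$Z(|z|\ge L_0/2)+Z(\Omega_{2\delta}\setminus\Omega_{\delta/2})\le e^{-c_\delta N}Z(\Omega_{\delta/2}).\tag{A.1}$$

W.h.p. the weight lies between $e^{-MN|z|^2}$ and $e^{MN|z|-cN|z|^2}$. Most of the unit ball lies in $\Omega_{\delta/2}$. Polar coordinates then bound the first term in (A.1), for an $L_0$ independent of $\delta$.

For the second term we compare with Gaussian patterns, in the manner of [23]; a related comparison appears in [15]. Use the patterns $\sqrt v\,\Xi+\sqrt{1-v}\,\Xi^{\rm Gauss}$, with $0\le v\le1$. Let $\Omega\subset\Omega_{2\delta}$ be deterministic. Write $\langle\cdot\rangle$ for the normalized measure on $\Omega$, and $\langle\cdot\rangle_i$ for the same measure without the factor $V(u_i)$, where $u_i=\xi_i\cdot z$. The latter is independent of $\xi_i$.

Since $1\le\cosh u\le e^{|u|}$ and $e^{-bu^2/2}$ is nonincreasing in $|u|$, Chebyshev's association inequality gives

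$$\mathbb E\langle e^{p|u_i|}\rangle\le\mathbb E\langle e^{(p+1)|u_i|}\rangle_i\le M_p.\tag{A.2}$$

Also $-\frac b2\langle u_i^2\rangle_i\le\log\langle V(u_i)\rangle_i\le\langle\cosh u_i\rangle_i$. So deleting a row changes $\log Z(\Omega)$ by a quantity bounded in $L^2$, and Efron–Stein gives $\operatorname{Var}\log Z(\Omega)\le MN$.

For a uniform sign $\epsilon$ and smooth $\psi$ one has $|\mathbb E\epsilon\psi(\epsilon)-\mathbb E\psi'(\epsilon)|\le\sup_{[-1,1]}|\psi'''|$. Together with Gaussian integration by parts, this yields

$$\Big|\frac d{dv}\mathbb E\log Z(\Omega)\Big|\le\sum_{i,\mu}\mathbb E\sup|\partial_{i\mu}^4\log Z(\Omega)|,$$

where the supremum allows entry $(i,\mu)$ to move by at most $2$. By Hölder's inequality, $|\partial_{i\mu}^4\log Z|\le M\langle z_\mu^4(1+|u_i|)^4\rangle$. Moving the entry multiplies the weight by a factor between $e^{-M(1+|u_i|)}$ and $e^{M(1+|u_i|)}$. Hence the sum over $\mu$ of the suprema is at most $M\delta^4\langle e^{M|u_i|}\rangle$. By (A.2), the Boolean and Gaussian values of $\mathbb E\log Z(\Omega)$ differ by at most $MN\delta^4$, with $M$ independent of $\delta$.

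For Gaussian patterns, the disorder average of the normalized measure on $\{|z|\le L_0\}$ is rotation invariant. By concentration on the sphere, it gives $\{\|z\|_4>\delta/2\}$ mass at most $e^{-cN\delta^2}$ for large $N$. Markov's inequality, the variance bound and the comparison now give, w.h.p. for Boolean patterns,

$$\log Z(\Omega_{2\delta}\setminus\Omega_{\delta/2})-\log Z(\Omega_{\delta/2})\le-cN\delta^2+MN\delta^4+o(N).$$

This proves (A.1) for small $\delta_1$.

Set $\rho_0=\rho_{\Omega_{\delta_1}}$. It is symmetric, and it is exponentially metastable by Lemma 1(b). Iterating (A.1) gives, for each fixed $\delta>0$, w.h.p.

$$\nu(\|z\|_4>\delta\mid\Omega_{\delta_1})\le e^{-c_\delta N}.\tag{A.3}$$

On $\{\pm1\}^N\times\Omega_\delta$, replacing the column $\xi^\mu$ by zero changes the logarithm of the joint weight by at most $MN\delta$. The modified measure is independent of $\xi^\mu$, so it gives $\{|m_\mu|>\epsilon\}$ expected mass at most $2e^{-N\epsilon^2/2}$. Choose $\delta$ much smaller than $\epsilon^2$, sum over $\mu$, and use Markov's inequality and (A.3). ∎

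### A.2 Proof of Theorem 2

Now take $\langle\cdot\rangle=\nu(\cdot\mid\Omega_{\delta_1})$ and $r=|z|^2$. Integration by parts under $\langle\cdot\rangle$ is valid up to exponentially small errors: insert a Lipschitz cutoff and use (A.1).

*Step 1: reduction to the fields.* For a unit vector $v$, integrate by parts along the vector field $(v\cdot z)Kv$. This gives

$$T\langle(v\cdot z)^2\rangle=\langle(v\cdot z)\,v\cdot K\pi_z(m)\rangle+o(1)\le M\big(\rho_0^{\otimes2}(q^2)\big)^{1/4}+o(1),$$

uniformly in $v$. Here we used $\|\rho_0(\sigma\sigma^{\mathsf T})\|\le N(\rho_0^{\otimes2}(q^2))^{1/2}$.

Let $Y=\langle(z\cdot z')^2+\|z\|_4\rangle$, where $z'$ is a second replica. Suppose the theorem fails. By the last display and (A.3), along a subsequence there are $\epsilon_N\to0$ such that the events $E_N=\{Y\le\epsilon_N\}$ have probability bounded away from zero.

*Step 2: a cavity identity.* Let $\psi(u)$ be $u$ or $V'(u)/V(u)$. With $\mathsf g$ standard normal, put

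$$\kappa_\psi(r)=\frac{\mathbb E(\psi V)'(\sqrt r\,\mathsf g)}{\mathbb EV(\sqrt r\,\mathsf g)}.$$

Let $B_i$ be a symmetric matrix of bounded norm that is a function of the rows other than $i$. Put $v_i=\xi_i\cdot B_iz$, and let $\phi$ be continuous. We claim that, uniformly in $i$,

$$\mathbb E\,\mathbf 1_{E_N}\Big|\big\langle\phi(r)\,[\psi(u_i)v_i-\kappa_\psi(r)\,z\cdot B_iz]\big\rangle\Big|\to0.\tag{A.4}$$

The average in (A.4) equals $\langle X\rangle_i/\langle V(u_i)\rangle_i$, where $X$ is its integrand multiplied by $V(u_i)$. The denominator and its inverse are tight. Let $Y_i$ be $Y$ computed with $\langle\cdot\rangle_i$. For every $n$,

$$Y_i\le M\langle\mathbf 1_{|u_i|>n}\rangle_i+e^{bn^2}\langle V(u_i)\rangle_i^2\,Y.$$

So $\mathbf 1_{E_N}Y_i\to0$ in probability. Also $\langle(z\cdot B_i^jz')^2\rangle_i\le MY_i$ for $j=0,1,2$.

Consider deterministic $z,z',B_i$ for which $\|z\|_4$, $\|z'\|_4$ and these three inner products tend to zero. The vector $(u_i,v_i,u_i',v_i')$ is uniformly subgaussian. Every cumulant of order at least three that contains $u_i$ or $u_i'$ tends to zero. Hence, in any subsequential limit, the mixed moments of degree at most one in each of $v_i,v_i'$ are those of two independent Gaussian pairs. Polynomials are dense in Gaussian $L^4$, and $X$ has mean zero for a Gaussian pair. It follows that $\mathbb E_{\xi_i}X(z)X(z')\to0$.

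Therefore $\mathbb E_{\xi_i}\langle X\rangle_i^2$ tends to zero with $Y_i$. As $Y_i$ is independent of $\xi_i$, the random variable in (A.4) tends to zero in probability.

It is also bounded in $L^2$. This follows from (A.2) and the entropy inequality, which for small $c$ reads

$$c\langle v_i^2\rangle\le\langle|u_i|\rangle+\tfrac b2\langle u_i^2\rangle_i+\log\langle e^{cv_i^2}\rangle_i.$$

This proves (A.4). All limits below are in probability on $E_N$.

*Step 3: the radius.* Write $\kappa$ for $\kappa_\psi$ when $\psi(u)=u$. Gaussian integration gives

$$\kappa(r)=\frac1\Delta+\frac r{\Delta^2},\qquad\Delta=1+br,\qquad r\,\kappa_{V'/V}(r)=\kappa(r)-1.$$

Let $\phi(r)=Tsr+1-\alpha-\kappa(r)$. Integration by parts along $\phi(r)z$, followed by (A.4) with $B_i=I$, gives $\langle\phi(r)^2\rangle\to0$. So $r$ concentrates near the zeros of $\phi$ in $[0,L_0^2]$. These are positive, since $\phi(0)=-\alpha$.

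At a zero put $p=Tsr$. Then $\Delta=1+tp$ and $\kappa=1-\alpha+p$, and the equation $\phi=0$ becomes

$$\frac{1+t}T=\Delta^2\Big(1-\frac\alpha p\Big)+t\Delta.$$

If $p\le\alpha+\sqrt\alpha$, comparison with (2.3) gives $T\ge T_G$. Thus $\kappa>1+\sqrt\alpha$ at every zero.

*Step 4: contradiction at the spectral edge.* Fix $\omega>(1+\sqrt\alpha)^2$. Let $Q=(\omega-C)^{-1}$, and let $Q_i$ be the same resolvent without row $i$. Set $Q_i=0$ on the exponentially unlikely event that the spectrum without row $i$ passes the midpoint between $(1+\sqrt\alpha)^2$ and $\omega$.

Let $\mathfrak g(\omega)=\int(\omega-u)^{-1}d\mathrm{MP}_\alpha(u)$, where $\mathrm{MP}_\alpha$ is the Marchenko–Pastur law. Concentration of quadratic forms gives $\xi_i\cdot Q_i\xi_i/N\to\alpha\mathfrak g(\omega)$, uniformly in $i$. The Sherman–Morrison formula gives

$$r=\omega\,z\cdot Qz-\frac1N\sum_i\frac{u_i\;\xi_i\cdot Q_iz}{1-\xi_i\cdot Q_i\xi_i/N}.$$

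Apply (A.4) with $B_i=Q_i$, and note that $z\cdot(Q-Q_i)z=O(v_i^2/N)$. We obtain

$$\langle r\rangle=\Big\langle\Big(\omega-\frac{\kappa(r)}{1-\alpha\mathfrak g(\omega)}\Big)\,z\cdot Qz\Big\rangle+o(1).$$

As $\omega\downarrow(1+\sqrt\alpha)^2$ we have $\mathfrak g(\omega)\to1/(\alpha+\sqrt\alpha)$, and so $\omega(1-\alpha\mathfrak g(\omega))\to1+\sqrt\alpha$. For $\omega$ close enough to the edge, the inner bracket is therefore negative near all zeros of $\phi$. Since $Q$ is positive and bounded, $\langle r\rangle\le o(1)$. This contradicts Step 3. ∎

## B Calculations to obtain the quartic landscape

We prove Proposition 3. The extreme eigenvalues of $C$ converge to $(1\pm\sqrt\alpha)^2$. The isotropic Marchenko–Pastur law [24] implies that, for each fixed $j$,

$$\max_{\mu,\mu'}\Big|(C^j)_{\mu\mu'}-\delta_{\mu\mu'}\int u^j\,d\mathrm{MP}_\alpha\Big|\to0$$

in probability. The image of $\mathrm{MP}_\alpha$ under $u\mapsto(u-1)/\sqrt\alpha$ tends to $\mathrm{sc}$ as $\alpha\to0$. This gives the first two regularity conditions.

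Since $R(0)=0$ and $\nabla R(0)=0$, it remains to make $\nabla^2R$ small on a fixed ball. The matrix in the first term of (3.2) is

$$\alpha^{-1/2}(TK^{-1}-C)=-\theta-sW-\theta(1-s)\sqrt\alpha\,W.$$

The Hessian of the second term is

$$H(x)=\frac1N\sum_i\psi(\xi_i\cdot x)\,\xi_i\xi_i^{\mathsf T},\qquad\psi(u)=\alpha^{-1/2}\tanh^2(\alpha^{1/4}u).$$

We have $0\le\psi(u)\le\min(u^2,\alpha^{-1/2})$ and $|\psi(u)-u^2|\le M\sqrt\alpha\,u^4$. Consequently

$$\mathbb EH(x)=|x|^2I+2xx^{\mathsf T}-2\operatorname{diag}(x_\mu^2)+O(\sqrt\alpha).$$

Up to the error, this is the Hessian of the quartic terms in (3.3).

For fixed $x$ and a unit vector $v$, the variable $\psi(\xi_i\cdot x)(\xi_i\cdot v)^2$ has $p$-th moment at most $M^pp!\,\alpha^{-(p-2)/2}$ for $p\ge2$. Bernstein's inequality gives

$$\mathbb P\big(|v\cdot(H(x)-\mathbb EH(x))v|>\epsilon\big)\le2e^{-c_\epsilon N\sqrt\alpha}.$$

Nets of mesh $\alpha^2$ for $x$ and $v$ contain at most $e^{MN\alpha\log(1/\alpha)}$ pairs. For small $\alpha$ a union bound gives, w.h.p., $\|H-\mathbb EH\|\le2\epsilon$ at every net point $x$.

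Suppose $|x-x'|\le\alpha^2$. Since $\|C\|\le2$, at most $2\alpha^2N$ rows have $|\xi_i\cdot(x-x')|>\alpha$. W.h.p. every set of that many rows has squared operator norm at most $M\alpha N$, by the subgaussian norm bound and a union bound over the sets. These rows contribute at most $M\sqrt\alpha$ to $\|H(x)-H(x')\|$. The other rows contribute at most $M\alpha^{3/4}$, because $|\psi'|\le2\alpha^{-1/4}$. The estimate therefore extends from the net to the whole ball. ∎

## C Absence of other slow modes: the analytical proof

We prove Proposition 4. Constants $c,M$ depend only on $t$ and $\theta$, or on $t$ and $\theta_1$ in part (b), unless a subscript says otherwise. We choose $L$ large, then $\delta$ small, then $\eta$ small.

By polynomial approximation, regularity implies that, for $\phi$ continuous near $[-2,2]$,

$$\max_{\mu,\mu'}\Big|\phi(W)_{\mu\mu'}-\delta_{\mu\mu'}\int\phi\,d\mathrm{sc}\Big|\to0\qquad(\eta\to0).\tag{C.1}$$

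Errors that vanish with $\eta$ will be taken smaller than $\delta^2$.

We use three standard facts [25] about a probability measure proportional to $e^{-PU_1}$ on a convex set, with $\nabla^2U_1\succeq c$:

- It satisfies the Poincaré inequality with constant $1/(cP)$.
- Lipschitz functions have Gaussian concentration on the scale $P^{-1/2}$.
- On a whole affine space, its Wasserstein distance $W_2$ from a measure $\mathcal N\propto e^{-PU_2}$ is at most $c^{-1}\|\nabla U_1-\nabla U_2\|_{L^2(\mathcal N)}$.

### C.1 Equilibria

For $\lambda>2s$ let $G_j=\int(\lambda-sw)^{-j}d\mathrm{sc}(w)$ and $G=G_1$. The map $\lambda\mapsto G$ decreases onto $(0,1/s)$. It satisfies $\lambda=1/G+s^2G$ and $G_2=G^2/(1-s^2G^2)$. With $h=(3/(2G^3))^{1/2}$, formula (2.1) becomes

$$\Theta_k=G-\lambda+kh^2G_2.\tag{C.2}$$

An *equilibrium of order $k$* is a pair $a=(\lambda,y)$ such that $\Theta_k=\theta$ and $y\in\mathbb R^P$ has exactly $k$ nonzero entries, each equal to $\pm\sqrt{3/(2G)}=\pm hG$. Let $S$ be the support of $y$, and put

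$$A=\lambda-sW,\qquad\bar x=A^{-1}y/G,\qquad\zeta=x-\bar x,\qquad r_a=\theta+\lambda.$$

Closeness to $a$ is measured by

$$d_a(x)=\max\Big\{\|x-y\|_\infty,\ \big||x|^2-r_a\big|,\ |\zeta\cdot A^{-1}\zeta-G_2|,\ \max_{\mu\in S,\ j\in\{-1,1,2\}}|(A^{-j}\zeta)_\mu|\Big\}.$$

For $k\ge1$ we have $\Theta_k\ge G+(3k-2)/(2G)$, so only finitely many pairs $(k,\lambda)$ occur. Hence the *patches* $\{d_a\le2\delta\}$ are disjoint for small $\delta$. We take $L^2\ge r_a+2$ for every $a$. The function

$$\hat d_a=\min(d_a,1)+(|x|-L)_+$$

is then $M$-Lipschitz on $\mathbb R^P$.

Call $a$ *stable* if $k=0$, or if $k=1$ and $d\Theta_1/d\lambda>0$. For $\theta_R<\theta<\theta_G$ there are exactly $2P+1$ stable equilibria, with $y=0$ or $y=\pm y_*e_\mu$. All others have $k\ge2$, or have $k=1$ and $d\Theta_1/d\lambda<0$.

### C.2 Away from the equilibria

For a smooth vector field $F$ put $D_F=F\cdot\nabla U-P^{-1}\operatorname{div}F$. Integration by parts reads $\nu(F\cdot\nabla\phi)=P\nu(\phi D_F)$. Taking $\phi=g^2D_F$ and using Young's inequality gives, for compactly supported $g$, the Hardy inequality

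$$\frac2P\,\nu\big((F\cdot\nabla g)^2\big)\ge\nu\Big(g^2\Big[\frac P2D_F^2-F\cdot\nabla D_F\Big]\Big).\tag{C.3}$$

**Lemma 2.** *For $L$ large, $\nu(g^2)\le\mathcal E_\nu(g)$ whenever $g$ is supported in $\{|x|\ge L\}$.*

*Proof.* By (3.3), $x\cdot\nabla U\ge|x|^2$ on the sphere $|x|=L$. By (3.2), the ratio $x\cdot\nabla U/|x|^2$ is nondecreasing along rays, because $\varphi'(u)/u$ increases with $|u|$. So the inequality holds for all $|x|\ge L$. Integration by parts with $F=x$ and $\phi=g^2$, followed by Young's inequality, gives $\mathcal E_\nu(g)\ge\frac P2\nu(g^2(|x|^2/2-1))$. ∎

Let $\mathcal D_n$ be the sum of $D_F^2$ over the fields

$$F=W^jx\quad\text{and}\quad F=x_\mu W^je_\mu,\qquad0\le j\le n,\quad1\le\mu\le P.$$

On $\{|x|\le2L\}$, the sums of $|F|^2$ and of $|F\cdot\nabla D_F|$ over these fields are bounded by a constant $M_n$. For the second family this follows from

$$F\cdot\nabla D_F=x_\mu(W^j)_{\mu\mu}(W^j\nabla U)_\mu+x_\mu^2\,(W^j\nabla^2U\,W^j)_{\mu\mu}.$$

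Summing (C.3) therefore gives, for $g$ supported in this ball,

$$\nu(g^2\mathcal D_n)\le\frac{M_n}P\big(\mathcal E_\nu(g)+\nu(g^2)\big).\tag{C.4}$$

**Lemma 3.** *For every $\delta>0$ there is $n$ such that, for small $\eta$, the conditions $|x|\le2L$ and $\mathcal D_n(x)\le1/n$ have the following consequences.*

*(a) If $\theta<\theta_G$ is fixed, then $d_a(x)<\delta$ for some equilibrium $a$.*

*(b) If $\theta_1<\theta_R$ is fixed, then $\|x\|_\infty<\delta$, uniformly for $\theta\in[-3,\theta_1]$.*

*Proof.* Otherwise take counterexamples with $n\to\infty$ and $\eta\to0$. Order the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. Pass to a subsequence along which $\theta$ converges, $x_\mu\to y_\mu$ for each $\mu$, $|x|^2-\theta\to\lambda$, and all inner products among the vectors $W^jx$ and $W^je_\mu$ converge.

These limits define a Hilbert space containing vectors $x,e_1,e_2,\dots$, on which $W$ is self-adjoint with norm at most $2$. By regularity, the $e_\mu$ generate mutually orthogonal copies of $L^2(\mathrm{sc})$. In each copy $e_\mu$ is the function $1$ and $W$ is multiplication by $w$.

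Let $S=\{\mu:y_\mu\ne0\}$. Decompose $x$ into components $\phi_\mu\in L^2(\mathrm{sc})$, $\mu\in S$, and an orthogonal remainder $\zeta$ with spectral measure $\varsigma$. The ordering gives $x_\mu^2\le4L^2/\mu$, so the coordinatewise cubes converge in $\ell^2$. The limit of $\nabla U$ is therefore

$$(\lambda-sW)x-\tfrac23\sum_{\mu\in S}y_\mu^3e_\mu.$$

The vanishing of $D_F$ for the second family, and then for the first, gives

$$(\lambda-sw)\,\phi_\mu(w)=\tfrac23y_\mu^3\quad(\mu\in S),\qquad(\lambda-sw)\,d\varsigma=d\mathrm{sc}.$$

The last identity forces $\lambda\ge2s$ and $\lambda>0$.

Suppose $\lambda=2s$. Then $S$ is empty, because $(2-w)^{-1}\notin L^2(\mathrm{sc})$. Moreover $\theta+2s=|\zeta|^2\ge1/s$, which means $\theta\ge\theta_G$.

Suppose $\lambda>2s$. Then $y_\mu=\int\phi_\mu\,d\mathrm{sc}=\frac23y_\mu^3G$, so $y_\mu^2=3/(2G)$ on $S$, and $k=|S|$ is finite. Adding squared norms gives $\theta+\lambda=G+kh^2G_2$. By (C.2), $a=(\lambda,y)$ is an equilibrium. The components $\phi_\mu$ sum to $\bar x$. The remainder $\zeta$ is orthogonal to all $A^{-j}e_\mu$ with $\mu\in S$, and $\zeta\cdot A^{-1}\zeta=G_2$. Hence $d_a(x)\to0$.

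In (a) only the second case can occur, and it contradicts the choice of $x$. In (b) both cases give $y=0$, because $\Theta_k\ge\Theta_1\ge\theta_R$ for $k\ge1$. This is again a contradiction. ∎

### C.3 Near an equilibrium

From here through Lemma 5, assume $\theta_R<\theta<\theta_G$. Fix an equilibrium $a$. Up to an additive constant,

$$U=\tfrac14(|x|^2-r_a)^2+\tfrac12\,x\cdot Ax-\tfrac16\sum_\mu x_\mu^4+R.$$

We modify $U$ outside the patch. Let $\delta_0=\min(1,(\lambda-2s)/8)$, take $2\delta<\delta_0$, and choose:

- a smooth convex $\varrho$ equal to $\frac14(r-r_a)^2$ for $|r-r_a|\le\delta_0$, with $|\varrho'|\le\delta_0$ and $\varrho''$ compactly supported;
- the even function $\psi$ with $\psi(0)=0$ and $\psi''(u)=2\min(u^2,4\delta^2)$;
- a smooth radial cutoff $\chi$, equal to $1$ for $|x|\le L$ and to $0$ for $|x|\ge2L$.

Define

$$\tilde U=\varrho(|x|^2)+\tfrac12\,x\cdot Ax-\tfrac16\sum_{\mu\in S}x_\mu^4+\tilde R,\qquad\tilde R=\chi R-\sum_{\mu\notin S}\psi(x_\mu).$$

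Then $\tilde U-U$ is constant on the patch. Everywhere, $\|\nabla^2\tilde R\|\le M\delta^2$ and $|\nabla\tilde R|\le M\delta^2|x|$. Let $\tilde D_F$ denote $D_F$ computed with $\tilde U$.

On $\{d_a\le\delta_0\}$, write $\approx$ for equality up to $O(d_a(x)+\delta^2)$, in Euclidean or operator norm. Since $A\bar x=\frac23\sum y_\mu^3e_\mu$, we have

$$\nabla\tilde U\approx A\zeta,\qquad\nabla^2\tilde U\approx A+2xx^{\mathsf T}-\frac3G\sum_{\mu\in S}e_\mu e_\mu^{\mathsf T}.\tag{C.5}$$

*Order $k\ge2$.* Say $1,2\in S$, and take the constant field $F=A^{-1}(\operatorname{sgn}(y_1)e_1-\operatorname{sgn}(y_2)e_2)$. By (C.1), $x\cdot F\approx0$, $F\cdot AF\approx2G$ and $\sum_{\mu\in S}F_\mu^2\approx2G^2$. Hence

$$F\cdot\nabla\tilde D_F=F\cdot\nabla^2\tilde U\,F\approx-4G.\tag{C.6}$$

*Order $k=1$.* By relabeling and evenness, assume $y=hG\,e_1$. Here the field must also change the size of the thermal component $\zeta$. Put $\Gamma=1+G_2+2h^2G_3$ and $\ell=2hG_2/\Gamma$, and take

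$$F(x)=A^{-1}(e_1-\ell\bar x)-\frac\ell2\,(I-e_1e_1^{\mathsf T})A^{-1}\zeta.\tag{C.7}$$

Its first coordinate is constant:

$$F_1=G-\frac{2h^2G_2^2}\Gamma+O(\delta^2)\ge c,$$

where we used $G_2^2\le GG_3$. The definition of $d_a$ gives

$$2x\cdot F\approx2hG_2-2\ell h^2G_3-\ell G_2=\ell.$$

Let $J_F$ be the Jacobian matrix of $F$. From (C.5),

$$\nabla^2\tilde U\,F\approx\Big(1-\frac{3F_1}G\Big)e_1+\frac\ell2\zeta,\qquad J_F^{\mathsf T}\nabla\tilde U\approx-\frac\ell2\zeta.$$

The sum of these two vectors is $\nabla\tilde D_F$, because $\operatorname{div}F$ is constant. Differentiating (C.2) gives $d\Theta_1/d\lambda=-\Gamma+3h^2G_2^2/G$. Also $|\zeta|^2\approx r_a-h^2G_2=G$, so $F\cdot\nabla\tilde U\approx-\ell G/2\approx P^{-1}\operatorname{div}F$. We conclude that

$$\tilde D_F\approx0,\qquad\nabla\tilde D_F\approx\Lambda e_1,\qquad\Lambda=\frac2\Gamma\,\frac{d\Theta_1}{d\lambda}.\tag{C.8}$$

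**Lemma 4.** *If $a$ is not stable and $g$ is supported in its patch, then $\nu(g^2)\le M\mathcal E_\nu(g)$.*

*Proof.* By (C.6), or by (C.8) with $\Lambda<0$, there is a field with $|F|\le M$ and $F\cdot\nabla D_F\le-c$ on the patch. Apply (C.3). ∎

**Lemma 5.** *If $a$ is stable, $g$ is supported in its patch and $\nu(g)=0$, then $\nu(g^2)\le M\mathcal E_\nu(g)$. If $a$ is stable of order one, then also*

$$\nu(\delta/2\le d_a\le2\delta)\le e^{-c_\delta P}\,\nu(d_a\le\delta).\tag{C.9}$$

*Proof.* A measure $\tilde\nu\propto e^{-P\tilde U}$ is proportional to $\nu$ on the patch, so the first claim follows from a Poincaré inequality for $\tilde\nu$. For $k=0$ this is immediate, since $\nabla^2\tilde U\succeq c$ everywhere.

For $k=1$, define $\tilde\nu$ on the slab $|x_1-y_*|\le2\delta$. There $\nabla^2\tilde U$ is bounded, and $\tilde U$ is uniformly convex on each fiber $\{x_1=u\}$. Let $\tilde\nu_u$ be the conditional law on a fiber, and let $e^{-P\Phi(u)}$ be the density of $x_1$. The Poincaré inequality on fibers gives

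$$\Big|\frac d{du}\tilde\nu_u(\phi)\Big|=\big|\tilde\nu_u(\partial_1\phi)-P\operatorname{Cov}_{\tilde\nu_u}(\phi,\partial_1\tilde U)\big|\le M\,\tilde\nu_u(|\nabla\phi|^2)^{1/2}.\tag{C.10}$$

We first locate $\tilde\nu_u$. Put $\epsilon_u=|u-y_*|+\delta^2$, and let $\mathcal N_u\propto e^{-Px\cdot Ax/2}$ on the same fiber. Its mean is $uA^{-1}e_1/(A^{-1})_{11}=\bar x+O(\epsilon_u)$. Its covariance is $A^{-1}/P$ minus a rank-one matrix of norm $O(1/P)$. By (C.1) and Gaussian concentration, $\mathcal N_u(\hat d_a^2)^{1/2}\le M\epsilon_u$.

The fiber gradients of the two potentials differ by at most $|2\varrho'(|x|^2)x+\nabla\tilde R|\le M(\hat d_a+\delta^2)$. Hence $W_2(\tilde\nu_u,\mathcal N_u)\le M\epsilon_u$, and

$$\tilde\nu_u(\hat d_a^2)^{1/2}\le M\epsilon_u.\tag{C.11}$$

Now use the field (C.7). Integration by parts in the fiber gives $F_1\Phi'(u)=\tilde\nu_u(\tilde D_F)$. Throughout the slab,

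$$|\tilde D_F|\le M(\hat d_a+\hat d_a^2+\delta^2),\qquad|\nabla\tilde D_F-\Lambda e_1|\le M(\hat d_a+\delta^2).$$

Where $d_a\le\delta_0$ this is (C.8). Elsewhere it follows from $|F|+|\nabla\tilde U|\le M(1+|x|)\le M\hat d_a$. Using (C.11), and (C.10) with $\phi=\tilde D_F-\Lambda x_1$, we get

$$|\Phi'(y_*)|\le M\delta^2,\qquad F_1\Phi''(u)=\Lambda+O(\delta).$$

Since $\Lambda>0$, we have $\Phi''\ge c$ for small $\delta$.

Decompose $\operatorname{Var}_{\tilde\nu}g$ into the mean fiber variance and the variance of $\tilde\nu_u(g)$. The Poincaré inequalities for the fibers and for the marginal, together with (C.10), bound both terms by $MP^{-1}\tilde\nu(|\nabla g|^2)$. This proves the first claim.

The minimum of $\Phi$ lies within $M\delta^2$ of $y_*$, so $\tilde\nu(|x_1-y_*|>\delta^{3/2})\le e^{-c_\delta P}$. On the remaining fibers (C.11) gives $\tilde\nu_u(\hat d_a)\le\delta/4$. Concentration yields $\tilde\nu(d_a\ge\delta/2)\le e^{-c_\delta P}$, which implies (C.9). ∎

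### C.4 Proof of Proposition 4

For a Lipschitz partition with $\sum_j\chi_j^2=1$, the IMS formula reads

$$\sum_j\mathcal E_\nu(\chi_jg)=\mathcal E_\nu(g)+\frac1P\,\nu\Big(g^2\sum_j|\nabla\chi_j|^2\Big).\tag{C.12}$$

Fix Lipschitz functions $\chi_{\rm in},\chi_{\rm out}\ge0$ on $[0,\infty)$ whose squares sum to one, with $\chi_{\rm in}=1$ on $[0,1]$ and $\chi_{\rm in}=0$ on $[2,\infty)$.

(a) Put

$$\chi_a=\chi_{\rm in}(d_a/\delta),\qquad\chi_\infty=\chi_{\rm out}(|x|/L),\qquad\chi_*=\Big(1-\chi_\infty^2-\sum_a\chi_a^2\Big)^{1/2}.$$

The patches and the exterior region are disjoint. So the squared gradients sum to at most $M/\delta^2$, however many patches there are.

Impose the $2P+1$ linear conditions $\nu(\chi_ag)=0$ for the stable equilibria $a$. Each piece $\chi_jg$ then satisfies $\nu(\chi_j^2g^2)\le M\mathcal E_\nu(\chi_jg)$:

- For $\chi_\infty$ this is Lemma 2.
- For $\chi_a$ it is Lemma 4 or Lemma 5.
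- For $\chi_*$ it follows from (C.4) when $P$ is large, since $\mathcal D_n\ge1/n$ on its support by Lemma 3(a).

Sum these inequalities and absorb the last term of (C.12). This gives $\nu(g^2)\le M\mathcal E_\nu(g)$.

For the sets $\Omega_{\pm\mu}$ take $\{d_a\le\delta\}$, where $a$ is stable of order one and $\delta\le\varepsilon/2$. The boundary estimate follows from (C.9), because $\hat d_a$ is Lipschitz.

(b) Use the partition formed by $\chi_{\rm in}(|x|/L)$ and $\chi_{\rm out}(|x|/L)$. Apply Lemma 2 to the outer piece. Apply (C.4) to the inner piece, where Lemma 3(b) gives $\mathcal D_n\ge1/n$ on $\{\|x\|_\infty>\varepsilon/2\}$. For large $P$, formula (C.12) gives the claim. ∎
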